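# Estimating the Optimum of Partial Least Squares in One Pass with Polylogarithmically Many Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic Partial Least Squares (PLS) measure a rank-$k$ solution against the population optimum, a number the learner does not know. We ask whether this number is cheaper to obtain than a solution. An $\epsilon$-suboptimal solution requires order $k/\epsilon^2$ samples and consists of $k$ pairs of vectors. We show that the optimal value can be estimated to within $\epsilon$ in one pass, storing only $\mathrm{polylog}(k/\epsilon)$ vectors and spending nearly linear time on each sample. Once $k\ge\log^5(e/\epsilon)$, the algorithm uses $O(k/(\epsilon^2\log k))$ samples, which is optimal even among estimators with unlimited memory and time. The guarantee holds in every dimension and needs only a second moment bound on the stochastic gradients. The algorithm is a stochastic power method with imaginary step sizes.

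## 1. Introduction

PLS represents two views $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$ by the $k$ pairs of directions along which they covary most. Arora, Mianjy & Marinov (2016) treat it as a stochastic optimization problem: samples are plentiful, and an algorithm is judged by the runtime it needs to approach the population optimum $\mathrm{OPT}_k$. Their Matrix Stochastic Gradient (MSG) algorithm comes within $O(\sqrt{k/T})$ of $\mathrm{OPT}_k$ after $T$ samples, whatever the dimension and the eigengap.

The number $\mathrm{OPT}_k$ is useful in its own right. Before training, it says whether two views share enough covariance to justify a $k$-dimensional representation. After training, it says whether a heuristic has stalled. For example, incremental PLS is fast but can converge to a suboptimal point. Held-out data reveal the value of that point, but not how much better one could do.

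The obvious way to learn $\mathrm{OPT}_k$ is to solve the problem, which means holding at least $k$ vectors. *Can the optimal value be learned by an algorithm that has no room for a solution, and if so, how many extra samples does this cost?*

We show that it can, and that for all but very small $k$ it costs no extra samples. Let $d=d_x+d_y$. A single pass that stores $\mathrm{polylog}(T)$ vectors of length $d$ estimates $\mathrm{OPT}_k$ with expected error

$$O\left(\sqrt{\frac{k}{T\log(ek)}}+\frac{\log^2T}{\sqrt T}\right).$$

For $k\ge\log^5T$, no estimator has a better rate. The rate is smaller, by a factor $\sqrt{\log k}$, than the suboptimality that any PLS solver can guarantee. In particular, the value can be estimated from $o(k)$ samples, when the empirical cross-covariance does not even have rank $k$.

The algorithm combines two objects from Arora et al. (2016), the stochastic power method and the self-adjoint dilation. With a real step size, the power method suppresses everything but the top of the spectrum. With an imaginary step size, each component rotates at a speed given by its eigenvalue, so one vector carries information about all of them. The difficulty is that the optimal rate needs steps so large that this iteration is unstable. We run stable implicit iterations instead, and extrapolate in the parameter that makes them implicit.

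## 2. Partial Least Squares and its optimal value

Let $(x_t,y_t)$, $t\le T$, be i.i.d. with

$$\mathbb E\,\|x\|^2\|y\|^2\le1.\tag{1}$$

This is the gradient bound used in the analysis of MSG. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Sigma=\mathbb E[xy^\top]$, so that $\sum_j\sigma_j\le1$. Our target is

$$\mathrm{OPT}_k=\max_{U^\top U=V^\top V=I_k}\mathbb E[x^\top UV^\top y]=\sigma_1+\dots+\sigma_k .$$

We use the dilation

$$C_t=\begin{pmatrix}0&x_ty_t^\top\\ y_tx_t^\top&0\end{pmatrix},\qquad C=\mathbb E\,C_t .$$

The nonzero eigenvalues of $C$ are the nonzero numbers $\pm\sigma_j$. Writing $\|\cdot\|_*$ for the nuclear norm, (1) gives $\mathbb E\|C_t\|_*^2\le4$, $\mathbb E\|C_t\|_F^2\le2$ and $\mathbb E\,C_t^2\preceq I$. Throughout, $K$ and $c$ are positive absolute constants that may change from line to line. Four lines of earlier work bear on the problem.

**Solving, then evaluating:** MSG followed by held-out evaluation estimates $\mathrm{OPT}_k$ with error $O(\sqrt{k/T})$. Lighter solvers include the stochastic power method and incremental PLS (Arora et al., 2012), Oja's algorithm for PCA (Allen-Zhu & Li, 2017), and co-occurring directions (Mroueh et al., 2017). All keep at least $k$ vectors.

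**Estimating spectra:** When $x$ and $y$ are signed coordinate vectors, our problem contains estimation of the $L_1$ distance between discrete distributions. Logarithmic savings in sample size are known for that problem and its relatives (Valiant & Valiant, 2011; Jiao et al., 2018; Han et al., 2018). Kong & Valiant (2017) estimate covariance spectra from few samples, assuming that the data are linear images of vectors with independent coordinates. They later separate estimating an optimal value from attaining it in regression (Kong & Valiant, 2018). Thépaut & Verzelen (2021) and Koltchinskii (2024) treat Gaussian models. Pelecanos et al. (2026) and Bakshi et al. (2026) obtain logarithmic savings for copies of a quantum state. These works do not restrict memory.

**Spectral sums in small space:** Spectral sums can be estimated from repeated products with a fixed matrix (Hutchinson, 1989; Musco et al., 2018), but each exact product costs a pass over the data. Braverman et al. (2020) give multi-pass algorithms for sparse matrices. For Schatten norms in turnstile streams, Yang (2026) proves lower bounds of $d^{2-o(1)}$ bits. Those bounds concern relative error and arbitrary updates, whereas we have additive error and i.i.d. samples. We know of no earlier one-pass method that attains the optimal rate for $\mathrm{OPT}_k$ with $o(k)$ vectors, even for PCA.

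**Sources of the technique:** The trace of the product in Section 3.1 is the generating function of the increasing cycles of Kong & Valiant (2017). Random product formulas, combined with Fourier expansions and a threshold search, appear in quantum phase estimation (Campbell, 2019; Wan et al., 2022). Our allocation of restarts is a form of multilevel Monte Carlo (Giles, 2008). Removing an artificial perturbation by extrapolation follows Cook & Stefanski (1994), and the $1/L$ error in Lemma 3.3 was suggested by a query complexity argument of Belovs & Yolcu (2023).

## 3. Stochastic approximation for the optimal value

We will express $\mathrm{OPT}_k$ through the matrices

$$\Gamma(\xi)=\frac{e^{i\xi C}-I}{i\xi},\qquad \xi>0,$$

which satisfy $\|\Gamma(\xi)\|_*\le2$. We give two estimators of $\Gamma(\xi)$, both of the following form. Given i.i.d. complex matrices $A_1,\dots,A_B$ and a step size $\eta>0$, set

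$$W_0=I,\qquad W_t=(I+i\eta A_t)W_{t-1},\qquad \widehat\Gamma(\xi)=\frac1{i\xi}\sum_{t=1}^Bp_t(\xi/\eta)\,(W_t-I),\tag{2}$$

where $p_t(\lambda)=e^{-\lambda}\lambda^t/t!$. The algorithm never forms these matrices. It only applies them to a few vectors.

For a random matrix $M$, let $\|M\|_\circ^2=\mathbb E\big[|\mathrm{Tr}\,M|^2+\|M\|_F^2\big]$. This is a Hilbert space norm, and $\|M\|_\circ^2\le2\,\mathbb E\|M\|_*^2$.

**Lemma 3.1.** *Suppose that $\mathbb E\|A_t\|_*^2\le16$ and $\mathbb E(I+i\eta A_t)(I+i\eta A_t)^*\preceq\beta I$, with $\beta\ge1$. Let $A=\mathbb EA_t$. Then*

$$\|\widehat\Gamma(\xi)-\mathbb E\widehat\Gamma(\xi)\|_\circ\le12\,\beta^{B/2}\sqrt{\eta/\xi},\qquad 
\Big\|\mathbb E\widehat\Gamma(\xi)-\frac{e^{i\xi A}-I}{i\xi}\Big\|_*\le4\sum_{t\ge B}p_t(\xi/\eta)\beta^{t/2}.$$

*Proof.* Let $M=I+i\eta A$. Then $\|M\|_2^2\le\beta$ and $\mathbb EW_t=M^t$, and by induction $\mathbb EW_tW_t^*\preceq\beta^tI$. We have

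$$W_t-M^t=i\eta\sum_{s=1}^tM^{t-s}(A_s-A)W_{s-1}.$$

The summands are martingale differences, so they are orthogonal for $\|\cdot\|_\circ$. A fixed matrix with SVD $X=\sum_ra_ru_rv_r^*$ satisfies $\|XW_{s-1}\|_*\le\sum_ra_r\|W_{s-1}^*v_r\|$, and hence $\mathbb E\|XW_{s-1}\|_*^2\le\beta^{s-1}\|X\|_*^2$. Conditioning on $A_s$ and using $\mathbb E\|A_s-A\|_*^2\le64$ gives

$$\|W_t-M^t\|_\circ^2\le128\,\eta^2t\,\beta^t .$$

The first claim follows from $\sum_tp_t(\lambda)\sqrt t\le\sqrt\lambda$.

For the second, note that $\sum_{t\ge0}p_t(\xi/\eta)M^t=e^{i\xi A}$. Bound the terms with $t>B$ using $\|M^t-I\|_*\le4\eta t\beta^{(t-1)/2}$ and $tp_t(\lambda)=\lambda p_{t-1}(\lambda)$. □

### 3.1. Explicit imaginary steps

The choice $A_t=C_t$ is the stochastic power method on the dilation, with step size $i\eta$ and no normalization. It is almost unbiased at frequencies up to about $\sqrt B$.

**Lemma 3.2.** *Let $\omega\ge1$, $\eta=1/\omega$, $B=\lceil8\omega^2\rceil$ and $A_t=C_t$. For $0<\xi\le\omega$,*

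$$\|\widehat\Gamma(\xi)-\mathbb E\widehat\Gamma(\xi)\|_\circ\le K/\sqrt{\omega\xi},\qquad\|\mathbb E\widehat\Gamma(\xi)-\Gamma(\xi)\|_*\le4e^{-\omega^2}.$$

*Proof.* Apply Lemma 3.1 with $\beta=1+\eta^2\le2$, so that $\beta^B\le e^9$. With $\lambda=\xi\omega\le\omega^2$,

$$\sum_{t\ge B}p_t(\lambda)2^{t/2}\le2^{-B/2}\sum_{t\ge 0}p_t(\lambda)2^t=2^{-B/2}e^\lambda\le e^{-\omega^2}.\qquad\square$$

### 3.2. Implicit steps and extrapolation

The optimal rate requires frequencies of order $\sqrt{Tk\log k}$, which Lemma 3.2 cannot reach. For complex $\zeta$ with $\mathrm{Re}\,\zeta>0$, consider the partly implicit update

$$W_t=W_{t-1}+i\eta C_t\big((1-\zeta)W_{t-1}+\zeta W_t\big).\tag{3}$$

This is (2) with $A_t=C_t^\zeta:=C_t(I-i\eta\zeta C_t)^{-1}$. Denote the resulting estimator by $\widehat\Gamma^\zeta$. The explicit update corresponds to $\zeta=0$. For $\mathrm{Re}\,\zeta\ge1/2$, every step is a contraction, however large $\eta$ is, but the estimator is biased. We therefore work near $\zeta=1$ and extrapolate to $0$.

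For an integer $L\ge1$, define

$$\kappa(\zeta)=\frac1\zeta\left(\frac{b(\zeta)^L-1}{2L\zeta}\right)^3,\qquad b(\zeta)=\frac{1+\zeta}{1-\zeta},\qquad \Lambda G=-\frac1{2\pi i}\oint_{|\zeta-1|=1/2}\kappa(\zeta)G(\zeta)\,d\zeta .$$

**Lemma 3.3.** *The functional $\Lambda$ integrates against a complex measure of total variation at most $216^L$. If $G$ is a holomorphic matrix function on $\mathrm{Re}\,\zeta>0$ and $\|G(\zeta)-G_0\|_*\le a|\zeta|^2/\mathrm{Re}\,\zeta$ there, then $\|\Lambda G-G_0\|_*\le16a/L$.*

*Proof.* On the circle, $|b|\le5$ and $|\zeta|\ge1/2$. Thus $|\kappa|\le2\cdot6^{3L}$, which proves the first claim.

The rational function $\kappa$ is $O(|\zeta|^{-4})$ at infinity. Its only poles are a simple pole at $0$, with residue $1$, and a pole of order $3L$ at $1$. Its residue at $1$ is therefore $-1$, so $\Lambda$ preserves constants.

In $\Lambda(G-G_0)$, move the contour to the line $\mathrm{Re}\,\zeta=1/(2L)$. This is allowed because the integrand is $O(|\zeta|^{-2})$ at infinity to the right of that line. On the line, $|b|^L\le\big(\frac{2L+1}{2L-1}\big)^L\le3$, so $|\kappa|\le8L^{-3}|\zeta|^{-4}$. Hence

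$$\|\Lambda G-G_0\|_*\le\frac1{2\pi}\cdot\frac8{L^3}\cdot2La\int_{-\infty}^\infty\frac{du}{(2L)^{-2}+u^2}=\frac{16a}L.\qquad\square$$

**Lemma 3.4.** *Let $\omega/2<\xi\le\omega$, $B=n$ and $\eta=2\omega/n$. Then*

$$\big\|\Lambda\widehat\Gamma^\zeta(\xi)-\Gamma(\xi)\big\|_\circ\le K\left(\frac\xi{nL}+\frac{216^L}{\sqrt n}\right).$$

*Proof.* For real $u$, write $u^\zeta=u/(1-i\eta\zeta u)$. We have $|1-i\eta\zeta u|=|\zeta|\,|1/\zeta-i\eta u|\ge\mathrm{Re}\,\zeta/|\zeta|$. Direct computation then gives

$$|u^\zeta|\le\frac{|u||\zeta|}{\mathrm{Re}\,\zeta},\qquad|u^\zeta-u|\le\frac{\eta u^2|\zeta|^2}{\mathrm{Re}\,\zeta},$$

$$\mathrm{Im}\,u^\zeta=\eta|u^\zeta|^2\,\mathrm{Re}\,\zeta,\qquad|1+i\eta u^\zeta|^2=1-\eta^2|u^\zeta|^2(2\,\mathrm{Re}\,\zeta-1).$$

Apply these four facts to the eigenvalues of $C_t$. By the first, $C^\zeta=\mathbb EC_t^\zeta$ is holomorphic in the right half-plane. By the second, $\|C^\zeta-C\|_*\le2\eta|\zeta|^2/\mathrm{Re}\,\zeta$. By the third, $(C^\zeta-(C^\zeta)^*)/(2i)\succeq0$, so $e^{ivC^\zeta}$ is a contraction for $v\ge0$.

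Let $G(\zeta)=(e^{i\xi C^\zeta}-I)/(i\xi)$. Duhamel's formula gives

$$G(\zeta)-\Gamma(\xi)=\frac1\xi\int_0^\xi e^{ivC^\zeta}(C^\zeta-C)e^{i(\xi-v)C}\,dv .$$

So Lemma 3.3 applies with $a=2\eta$, and $\|\Lambda G-\Gamma(\xi)\|_*\le32\eta/L\le128\,\xi/(nL)$.

On the circle $|\zeta-1|=1/2$, we have $|\zeta|\le2\,\mathrm{Re}\,\zeta$ and $\mathrm{Re}\,\zeta\ge1/2$. By the first and fourth facts, Lemma 3.1 applies there with $\beta=1$. Since $n/4<\xi/\eta\le n/2$, Chebyshev's inequality bounds its Poisson tail by $2/n$. Thus $\|\widehat\Gamma^\zeta(\xi)-G(\zeta)\|_\circ\le K/\sqrt n$ on the circle. Applying $\Lambda$ multiplies this error by at most $216^L$. □

**Efficient implementation:** Since $\Lambda$ is a residue at a pole of order $3L$, it uses only $3L$ Taylor coefficients at $\zeta=1$. For a fixed vector $z$, write $W_tz=\sum_rw_t^{(r)}(\zeta-1)^r$. Then (3) becomes

$$(I-i\eta C_t)\,w_t^{(r)}=w_{t-1}^{(r)}+i\eta C_t\big(w_t^{(r-1)}-w_{t-1}^{(r-1)}\big),\qquad0\le r<3L,\tag{4}$$

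with $w^{(-1)}=0$. Because $C_t$ has rank at most two, one step takes $O(Ld)$ operations and $O(L)$ vectors.

### 3.3. Evaluating a smoothed dual objective

Set

$$\ell=\lceil\log T\rceil,\qquad L=\Big\lceil\frac{\log(ek)}{48}\Big\rceil,\qquad\delta=\frac1{\sqrt{kLT}},\qquad\rho=k\delta+\frac{\ell^2}{\sqrt T}.$$

Our goal is error $O(\rho)$. We may assume that $T$ exceeds an absolute constant and that $k\le T\ell$, since otherwise $\rho\ge c$ and the output $0$ suffices. Then $L\le K\ell$ and $216^L\le Kk^{1/8}$.

The identity $\mathrm{OPT}_k=\min_{\tau\ge0}\{k\tau+\sum_j(\sigma_j-\tau)_+\}$ reduces the problem to one dimension. We smooth it from one side only, so that singular values below $\tau$ contribute nothing, however many there are. Let

$$Y=1+\sum_{r=1}^\ell\frac{Y_r}{r(r+1)}\in[1,2],\qquad h_s(u)=\mathbb E(u-sY)_+,$$

where the $Y_r$ are independent and uniform on $[0,1]$. For $\tau\ge0$, define

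$$\Psi(\tau)=k(\tau+\delta\,\mathbb EY)+\mathrm{Tr}\,h_\delta(C-\tau I),\qquad D(\tau)=\Psi(\tau)-\mathrm{OPT}_k .$$

Then

$$D(\tau)=\sum_{j\le k}\mathbb E(\tau+\delta Y-\sigma_j)_++\sum_{j>k}h_\delta(\sigma_j-\tau).\tag{5}$$

Thus $D$ is convex and nonnegative, its slope is at most $k$, and $D(\sigma_k)\le2k\delta$.

Let $\Omega=12\ell^2$. For $u>0$, the function $\phi(u)=\mathbb Ee^{-iuY}$ is bounded in modulus by the nonincreasing function $\bar\phi(u)=\prod_{r\le\ell}\min\{1,2r(r+1)/u\}$. Using the first two factors, and then all of them,

$$\bar\phi(u)\le\min\{1,48/u^2\},\qquad\int_\Omega^\infty\bar\phi(u)\frac{du}u\le\int_\Omega^\infty\Big(\frac{4\ell^2}u\Big)^\ell\frac{du}u\le\frac1T .\tag{6}$$

A *piece* is a function $g=h_s-h_{s'}$ with $\delta\le s<s'$. It satisfies $0\le g\le\min\{2s',h_\delta\}$. Its derivative is supported in $[0,2s']$ and has Fourier transform

$$\gamma(\xi)=\frac{\phi(s\xi)-\phi(s'\xi)}{i\xi},\qquad|\gamma(\xi)|\le\min\Big\{2s',\frac{2\bar\phi(s\xi)}\xi\Big\}\quad(\xi>0).\tag{7}$$

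Since $g(-\tau)=0$, Fourier inversion gives, for every real vector $z$,

$$z^\top g(C-\tau I)z=\frac1\pi\,\mathrm{Re}\int_0^\infty\gamma(\xi)e^{-i\xi\tau}\,z^\top\Gamma(\xi)z\,d\xi .\tag{8}$$

We estimate traces by $Q(M)=\frac1m\sum_{a\le m}z_a^\top Mz_a$, with independent uniform sign vectors $z_a$ called *probes*. For fixed $M$, this has mean $\mathrm{Tr}\,M$ and variance at most $2\|M\|_F^2/m$. So $\mathbb E|Q(M)|^2\le2\|M\|_\circ^2$ whenever $M$ is independent of the probes.

A few probes cannot estimate $\mathrm{Tr}\,h_\delta(C-\tau I)$ accurately if they are kept for the whole pass. However, a piece of height about $s$ needs only about $s^{-2}$ consecutive samples. We can therefore restart it with new probes about $ns^2$ times in $n$ samples, and the restarts cancel the factor $s^2$ in its variance. Algorithm 1 does this at every scale.

---

**Algorithm 1** Evaluate$(\mathcal G,n)$

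**Input:** a finite set $\mathcal G\subset[0,2/k]$ and $n$ fresh samples, where $T/(12\ell)\le n\le T$.
**Output:** $\widehat\Psi(\tau)$ for $\tau\in\mathcal G$.

1. Set $m=\ell^7|\mathcal G|$ and $s_j=2^{j+2}\Omega/\sqrt n$. Let $J$ be the least $j\ge0$ with $s_j\ge1$. Run steps 2 and 3 in parallel on the same samples. Draw $m$ new probes for every block of every piece.
2. *Fine piece* $h_\delta-h_{s_0}$: use one block of length $n$. For $1/(s_0T)\le\xi\le\Omega/\delta$, estimate $\Gamma(\xi)$ as in Lemma 3.4, with $\omega$ an integer power of two.
3. *Coarse pieces* $h_{s_j}-h_{s_{j+1}}$, $0\le j<J$: set $\omega_j=\Omega/s_j$ and cut the samples into as many full blocks of length $\lceil8\omega_j^2\rceil$ as possible. In each block, estimate $\Gamma(\xi)$ for $\xi\le\omega_j$ as in Lemma 3.2.
4. For each piece, evaluate the right side of (8) with $\Gamma(\xi)$ replaced by its estimate, and by $0$ outside the stated range. Average over probes and blocks.
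5. Return the sum over pieces plus $k(\tau+\delta\,\mathbb EY)$.

---

**Lemma 3.5.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le K\rho\,T/n$ such that*

$$|\widehat\Psi(\tau)-\Psi(\tau)|\le D(\tau)/\ell+Z\qquad\text{for all }\tau\in\mathcal G .$$

*Proof.* Let $\widetilde\Psi$ be the output obtained from the same probes and the exact $\Gamma(\xi)$ at all frequencies. The pieces sum to $h_\delta$ on $(-\infty,1]$, so $\mathbb E\widetilde\Psi=\Psi$.

*Error from the samples.* Uniformly in $\tau$,

$$|\widehat\Psi(\tau)-\widetilde\Psi(\tau)|\le Z_1:=\sum_{\text{pieces}}\int_0^\infty|\gamma(\xi)|\,\Big|\frac1N\sum_{b=1}^NQ_b\big(\widehat\Gamma_b(\xi)-\Gamma(\xi)\big)\Big|\,d\xi .$$

Here $N$ is the number of blocks of the piece, and $Q_b,\widehat\Gamma_b$ belong to block $b$. By (6) and (7), the omitted frequencies contribute at most $K/T$ per piece to $\mathbb EZ_1$.

For the fine piece, $\int\xi|\gamma|\le K/\delta$ and $\int|\gamma|\le K\log(es_0/\delta)\le K\ell$. By Lemma 3.4, its remaining contribution is at most

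$$K\Big(\frac1{\delta nL}+\frac{k^{1/8}\ell}{\sqrt n}\Big)\le K\Big(\frac Tn\,k\delta+\frac{k^{1/4}+\ell^2}{\sqrt n}\Big)\le K\rho\,\frac Tn .$$

For coarse piece $j$, we have $\Omega<\omega_j\le\sqrt n/4$, so $N\ge n/(18\omega_j^2)$. Its blocks are independent. By Lemma 3.2, the average inside the integral has $L_2$ norm at most $K/T+K\sqrt{\omega_j/(n\xi)}$. Also $\int|\gamma|\le K$ and $\int\xi^{-1/2}|\gamma|\le K\sqrt{s_j}$. The piece therefore contributes at most $K\sqrt{\Omega/n}$. Since $J\le K\ell$, the coarse pieces contribute $K\ell^2/\sqrt n$ in total. Hence $\mathbb EZ_1\le K\rho T/n$.

*Error from the probes.* Let $H=\widetilde\Psi-\Psi$ and $a=\sqrt{k/n}$. Every piece has $s'\ge1/\sqrt n$ and $s'^2/N\le K\Omega^2/n$. By (5) and $0\le g\le\min\{2s',h_\delta\}$,

$$\|g(C-\tau I)\|_F^2\le4s'^2k+2s'D(\tau)\le4s'^2n\,a\,(a+D(\tau)).$$

Probes are independent across blocks and pieces, so $\mathbb EH(\tau)^2\le K\ell^5a(a+D(\tau))/m$. For $\tau\in\mathcal G$,

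$$|H(\tau)|\le\frac{a+D(\tau)}\ell+\frac{\ell H(\tau)^2}{a+D(\tau)}\le\frac{D(\tau)}\ell+Z_2,\qquad Z_2:=\frac a\ell+\sum_{\tau'\in\mathcal G}\frac{\ell H(\tau')^2}{a+D(\tau')} .$$

The choice of $m$ gives $\mathbb EZ_2\le Ka/\ell\le K\rho T/n$. Take $Z=Z_1+Z_2$. □

**Efficient implementation:** We count arithmetic operations and elementary functions at unit cost. The fine piece uses $O(\ell)$ step sizes, each with $3L$ vectors per probe by (4). Each coarse piece uses one iterate per probe. So Algorithm 1 holds $O(m\ell^2)$ vectors and spends $O(m\ell^2d)$ operations per sample on them.

By (2), each output is a running weighted sum of the scalars $z^\top(W_t-I)z$, or of their Taylor coefficients in $\zeta$. Apart from normalization and the Laurent coefficients of $\kappa$, the weight at step $t$ is an integral, over an interval, of

$$F(\lambda)=\gamma(\eta\lambda)\,e^{-i\eta\lambda\tau}\,p_{t-1}(\lambda)/t .$$

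The weights can be computed when needed, as follows. The Gamma density $p_{t-1}$ has negligible mass outside a window $|\lambda-t|\le K\ell\sqrt t$. The function $F$ is entire, and it is bounded by $\exp(\ell^{O(1)})$ within distance $\sqrt t$ of this window. Indeed, in that region,

$$|p_{t-1}(\lambda)|\le e^{|\lambda|-\mathrm{Re}\,\lambda}\le e^{K\ell^2},\qquad|\gamma(\eta\lambda)e^{-i\eta\lambda\tau}|\le2s'e^{(2s'+\tau)\eta\sqrt t},$$

and $(2s'+\tau)\eta\sqrt t\le\ell^{O(1)}$ because $\tau\le2/k$, $k\le T\ell$ and $n\ge T/(12\ell)$. Gaussian quadrature on subintervals of length $\sqrt t$ thus reaches any fixed inverse polynomial accuracy with $\ell^{O(1)}$ nodes.

The weights multiply $T^{O(1)}$ scalars when $|\mathcal G|\le\ell^{O(1)}$. Each scalar has expected modulus $T^{O(1)}$, uniformly in $d$, by the proof of Lemma 3.1 and Cauchy's estimate. So quadrature adds at most $1/T$ to $\mathbb EZ$.

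### 3.4. Finding the threshold

It remains to minimize $\Psi$. A uniform grid could require polynomially many running sums, while a noisy search alone loses logarithmic factors in accuracy. Algorithm 2 searches first, then recovers the lost factors on a small geometric grid.

---

**Algorithm 2** One-pass estimation of $\mathrm{OPT}_k$

**Input:** $k$ and a stream of $T$ samples.
**Output:** $\widehat{\mathrm{OPT}}_k$.

1. Set $I_0=[0,1/k]$.
2. For $r=1,\dots,3\ell$, let $u<v$ trisect $I_{r-1}$ and call Evaluate$(\{u,v\},\lfloor T/(6\ell)\rfloor)$. Obtain $I_r$ by deleting the right third if $\widehat\Psi(u)\le\widehat\Psi(v)$, and the left third otherwise.
3. Let $\tau_0$ be the right endpoint of $I_{3\ell}$. Set $\mathcal G=\{\tau_0\pm k^{-1}(1-\ell^{-2})^r:0\le r\le\ell^3\}\cap[0,\infty)$.
4. Call Evaluate$(\mathcal G,\lfloor T/2\rfloor)$ and return $\min_{\tau\in\mathcal G}\widehat\Psi(\tau)$.

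---

**Convergence rate:** We can now prove the main result.

**Theorem 3.6.** *For every distribution satisfying (1), every $k\le\min\{d_x,d_y\}$ and every $T\ge2$,*

$$\mathbb E\big|\widehat{\mathrm{OPT}}_k-\mathrm{OPT}_k\big|\le K\left(\sqrt{\frac k{T\log(ek)}}+\frac{\log^2T}{\sqrt T}\right).$$

*The algorithm makes one pass. It stores $O(\log^{12}T)$ vectors of length $d$ and $\mathrm{polylog}(T)$ further numbers, and it uses $d\cdot\mathrm{polylog}(T)$ operations per sample.*

*Proof.* Every call has $|\mathcal G|=O(\ell^3)$ and $m=O(\ell^{10})$, which gives the resource bounds. Every call uses fresh samples, so Lemma 3.5 applies conditionally on the past.

Let $\mu_r=\min_{I_r}D$. Since $\sigma_k\le1/k$, we have $\mu_0\le2k\delta$. Suppose that round $r$ deletes the right third and that this third contains a minimizer. Convexity gives $D(v)-\mu_{r-1}\le D(u)-D(v)$. The comparison made in that round gives

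$$(1-1/\ell)D(u)\le(1+1/\ell)D(v)+2Z^{(r)},$$

where $Z^{(r)}$ is the variable from Lemma 3.5. Combining these inequalities with $\mu_r\le D(v)$ yields

$$(1-3/\ell)\,\mu_r\le\mu_{r-1}+2Z^{(r)} .$$

The same holds by symmetry for the left third, and trivially if no minimizer is deleted. Now $(1-3/\ell)^{-3\ell}\le K$ and $\mathbb EZ^{(r)}\le K\ell\rho$, so $\mathbb E\mu_{3\ell}\le K\ell^2\rho$. The last interval has length at most $1/(kT)$, and $D$ has slope at most $k$. Therefore $\mathbb ED(\tau_0)\le K\ell^2\rho$.

Let $r_0\le1/(kT)$ be the smallest radius in step 3. If $|\sigma_k-\tau_0|\ge r_0$, then $\mathcal G$ contains a point $\alpha\tau_0+(1-\alpha)\sigma_k$ with $0\le\alpha\le\ell^{-2}$. Otherwise it contains $\tau_0+r_0\in[\sigma_k,\sigma_k+2r_0]$. In either case,

$$\min_{\mathcal G}D\le2k\delta+D(\tau_0)/\ell^2+2/T,$$

and the right side has expectation at most $K\rho$. Finally, Lemma 3.5 for the last call gives

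$$-Z\le\widehat{\mathrm{OPT}}_k-\mathrm{OPT}_k\le2\min_{\mathcal G}D+Z,\qquad\mathbb EZ\le K\rho.\qquad\square$$

Error $\epsilon$ therefore takes $O\big(\epsilon^{-2}(k/\log(ek)+\log^4(e/\epsilon))\big)$ samples and total time $\widetilde O(dk/\epsilon^2)$. Up to logarithms, this is the time needed to read the samples.

The value of any proposed pair $(U,V)$ can be estimated from $O(1/\epsilon^2)$ further samples. Hence the suboptimality of any heuristic's output can be estimated within the same sample and time bounds.

The theorem also covers two problems outside PLS. Taking $y=x$ gives the variance captured by rank-$k$ PCA. Taking $(x,y)$ to be $(x',x')$ or $(x'',-x'')$ with equal probability, and $k=d_x$, gives the trace distance $\frac12\|\mathbb Ex'x'^\top-\mathbb Ex''x''^\top\|_*$ in $\widetilde O(d)$ memory.

## 4. Lower Bounds

We now show that unlimited memory would not improve the first term of Theorem 3.6, and that finding a solution is harder than estimating its value. The first argument adapts the moment-matching method of Cai & Low (2011), Wu & Yang (2016) and Jiao et al. (2018), and we include it to cover all $k$ and $T$. The second is a standard hypercube argument.

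**Theorem 4.1.** *Let $d_x,d_y\ge k$, and consider distributions with $\|x\|,\|y\|\le1$.*

*(a) Every estimator of $\mathrm{OPT}_k$ from $T$ samples has worst-case expected error at least $c\min\{1,\sqrt{k/(T\log(ek))}\}$.*

*(b) Every algorithm that returns $M$ with $\|M\|_2\le1$ has worst-case expected suboptimality $\mathrm{OPT}_k-\mathbb E\langle M,\Sigma\rangle\ge c\min\{1,\sqrt{k/T}\}$.*

*Proof.* (a) If $k$ is bounded by a constant, let $(x,y)=(e_1,e_1)$ with probability $1/2$ or $1/2+c/\sqrt T$, and $(0,0)$ otherwise. The two-point method gives the claim. So assume that $k$ is large, and set

$$q=2\lceil\log(10k)\rceil,\quad\mu=\max\{2T/k,1/q\},\quad\Delta=\sqrt{\mu/q}\le\mu,$$

$$\alpha=\max\{\mu,q/e^2\},\qquad\beta=\sqrt{\alpha q}/e\le\alpha .$$

*Two priors.* Let $u_l=\alpha-\beta\cos(\pi l/(4q))$, and let $l_0$ be the least positive integer with $u_{l_0}\ge\mu$. If $\alpha=\mu$, then $l_0=2q$. Otherwise $u_l\asymp l^2/q$ for $0\le l\le4q$, and $l_0\asymp\sqrt{\mu q}$. In both cases $u_{l_0}\asymp\mu$ and $\beta l_0/q^2\asymp\Delta$. The formula for a difference of cosines then gives

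$$|u_{l_0\pm1}-u_{l_0}|\asymp\Delta,\qquad|u_{l_0+j}-u_{l_0}|\le K\Delta j^2 .$$

For $-4q<j\le4q$, define

$$w_j=\left(\frac{\sin(\pi j/8)}{q\sin(\pi j/(8q))}\right)^6\le(4/|j|)^6,\qquad w_0=1.$$

For $r\le q$, the product $w_ju_{l_0+j}^r$ is a trigonometric polynomial of degree less than $4q$ in $\pi j/(4q)$. Hence $\sum_j(-1)^jw_ju_{l_0+j}^r=0$.

Let $\pi_0$ and $\pi_1$ put mass proportional to $w_j$ at $u_{l_0+j}$, for even and odd $j$ respectively. They have the same first $q$ moments, and both satisfy $\mathbb E(u-u_{l_0})^2\le K\Delta^2$.

Consider the tent function of height one with knots $u_{l_0-1},u_{l_0},u_{l_0+1}$. Its mean is at least $c$ under $\pi_0$ and is zero under $\pi_1$. It is a linear combination of the three functions $|u-\text{knot}|$, with coefficients $O(1/\Delta)$. So for one knot $b$, the numbers $a_h=\mathbb E_{\pi_h}|u-b|\le K\Delta$ satisfy $|a_0-a_1|\ge c\Delta$.

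*Indistinguishability.* The likelihood ratios of $\mathrm{Poi}(u)$ and $\mathrm{Poi}(u')$ with respect to $\mathrm{Poi}(\alpha)$ have inner product $e^{(u-\alpha)(u'-\alpha)/\alpha}$. Expanding the exponential and applying Cauchy–Schwarz, the total variation distance between the two Poisson mixtures is at most

$$\Big(\sum_{r>q}\frac{(\beta^2/\alpha)^r}{r!}\Big)^{1/2}\le e^{-q/2}\le\frac1{10k}.$$

*The PLS instances.* Draw $v_1,\dots,v_k$ independently from $\pi_h$. Give weight $v_j$ to $(e_j,e_j)$, weight $b$ to each $(e_j,-e_j)$, and weight $k\mu$ to $(0,0)$. Normalize by the total weight $S\ge k\mu$. Then $\mathrm{OPT}_k=\sum_j|v_j-b|/S$.

The mean $\bar S=\mathbb ES\le Kk\mu$ does not depend on $h$, and the variance bound for the priors gives

$$\mathbb E\,|\mathrm{OPT}_k-ka_h/\bar S|\le\frac{K\Delta}{\mu\sqrt k}.$$

The two centers $ka_h/\bar S$ are at least $c\Delta/\mu$ apart. For large $k$, with probability at least $9/10$, $\mathrm{OPT}_k$ is within a quarter of this separation from its center.

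If we draw $\mathrm{Poi}(S)$ samples, the counts of the atoms are independent Poisson variables given the weights. The two resulting mixtures are therefore within $1/10$ in total variation. Since $S\ge2T$, fewer than $T$ samples are drawn with probability at most $4/S\le4q/k\le1/10$. So the two laws of $T$ samples are within $3/10$.

Under one of the priors, any estimator therefore errs by a quarter of the separation with probability at least $1/4$. Finally, $\Delta/\mu=\min\{1,\sqrt{k/(2Tq)}\}$.

(b) Let $a=\frac13\min\{1,\sqrt{k/T}\}$, and let $\theta$ be uniform on $\{\pm1\}^k$. For each sample, draw $j$ uniformly from $[k]$ and set $x=e_j$ and $y=\pm e_j$, where the sign has mean $a\theta_j$. Then $\mathrm{OPT}_k=a$ and $\langle M,\Sigma\rangle=\frac ak\sum_j\theta_jM_{jj}$.

Flipping $\theta_j$ changes the law of the sample by at most $3a^2T/k\le1/3$ in relative entropy. Since $|M_{jj}|\le1$, Pinsker's inequality gives $\mathbb E\,\theta_jM_{jj}\le1/2$. The expected suboptimality is thus at least $a/2$. □

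## 5. Conclusion

The optimal value of stochastic PLS is cheaper to learn than a solution. One pass with polylogarithmically many vectors estimates it at the minimax rate for every rank $k\ge\log^5T$. Extrapolating from implicit steps provides the logarithmic saving in samples, and restarting one-sided pieces at their own time scales removes the need for $k$ vectors.

Two limitations remain. For $k<\log^5T$, our upper and lower bounds can differ by a factor of up to $\log^2T$. We have also not optimized the constants or the exponent in the memory bound, and we make no claim about practical performance. Whether a constant number of vectors can attain the optimal rate is open.
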